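# Convexified Matching by Exchange of Weights: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of the theorem of Jiang, Drew, and Li on the linear programming relaxation of matching, for finite label sets and nonnegatively weighted $L_1$ regularization. The relaxation solves the problem in which each matching cost is replaced by its lower convex hull, and it needs only the hull vertices. Optimal solutions use adjacent vertices, and basic solutions use at most three labels per site in the plane. For nonnegative costs, largest-weight rounding of a basic optimum (in the plane) and consistent rounding of any optimum have energy at most three times the minimum plus an explicit displacement term. The structural statements all follow from one operation, an exchange of weight within a site that preserves its mean. The proof uses no multipliers, duality, or representation theorem for polyhedra, and it removes the strict convexity assumption from the adjacency statement.

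**Index Terms**—Matching, linear programming, lower convex hull, exchange argument, rounding.

## 1 Introduction

Deformable matching assigns a target point to each site of a template, balancing a matching cost against a smoothness penalty. The costs are rarely convex, and a site may have thousands of candidates, which makes general linear programs for metric labeling [2], [3] very large. Jiang, Drew, and Li [1], building on [4], [5], proposed a small relaxation in which each site takes a convex combination of the vertices of the lower convex hull of its costs. Lower hulls were later used for scale and rotation invariant matching [6] and for other deformation models [7].

The main theorem of [1] is stated there as five properties and two propositions. Properties 1–3 identify the problem that the relaxation solves. Properties 4 and 5 describe its solutions, and Propositions 1 and 2 bound the energy after rounding. The proofs use a two-sided comparison of programs, the Karush-Kuhn-Tucker (KKT) conditions, and a rank computation. The fact that the vertices generate the lower hull is taken as known, and Proposition 2 is stated without proof.

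The closest other work is the theory of convex envelopes. There, reduction to vertices follows from the representation of a convex set by its extreme points and directions [8, Section 18], and the labels in use are located through supporting planes and polyhedral subdivisions [9]. Udell and Boyd [10] use extreme solutions of a convexified problem to bound its error, in a setting with linear coupling constraints.

In this paper, we prove all seven statements directly. The program sees the weights of a site only through their mean and their cost. We can therefore *split* a label that is not a vertex, *merge* weight into a vertex, or *shift* weight along an affine dependence, while every other variable stays fixed. These three exchanges give the reduction to vertices, adjacency, and sparsity, respectively. The rounding bounds, which require nonnegative costs, then follow from the triangle inequality.

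The underlying ideas have classical sources. Comparing a measure with a competitor of the same mean is the variational principle of martingale transport [11, Lemma 1.11]. Our description of vertices is a finite form of Bauer's characterization of extreme points, and reaching them by maximizing a strictly convex moment comes from Choquet theory [12]. Shifting along an affine dependence is Carathéodory's argument. We use none of these as a quoted result. Our contribution is to assemble them into one elementary proof.

## 2 Convexified Matching by Exchange of Weights

Let $S$ be a finite set of sites and $\mathcal N$ a set of unordered pairs of sites, with weights $\lambda_{pq}\ge0$. Each site $s$ has a finite nonempty label set $\mathcal L_s\subset\mathbb R^n$ and real costs $c_s(j)$. The case treated in [1] is $n=2$. We record a target point $t$ by its displacement $t-s$, a translation that affects none of the statements. With $\|\cdot\|$ the $L_1$ norm, the energy of a labeling $g\in\prod_s\mathcal L_s$ is

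$$E(g)=C(g)+R(g),\qquad C(g)=\sum_s c_s(g_s),\qquad R(g)=\sum_{\{p,q\}\in\mathcal N}\lambda_{pq}\|g_p-g_q\|. \tag{1}$$

Its minimum is denoted by $E_{opt}$.

A *mixture* at $s$ is a probability vector $\alpha$ on $\mathcal L_s$. Its mean is $\mu(\alpha)=\sum_j\alpha_j\,j$, its cost is $c_s(\alpha)=\sum_j\alpha_jc_s(j)$, and its *support* is the set of labels with positive weight. We write $\delta_j$ for the unit weight on $j$. The *lower convex hull* of the points $(j,c_s(j))$ is the graph of

$$\breve c_s(x)=\min\{c_s(\alpha):\mu(\alpha)=x\},\qquad x\in\operatorname{conv}\mathcal L_s. \tag{2}$$

The *basis* $\mathcal B_s$ consists of the labels $b$ such that

$$\text{every mixture }\gamma\ne\delta_b\text{ with mean }b\text{ has }c_s(\gamma)>c_s(b). \tag{3}$$

Condition (3) says exactly that $(b,c_s(b))$ is a vertex of the region $K$ on or above the lower hull. Indeed, if $\gamma$ violates (3), this point is the $\gamma$-average of the distinct points $(k,\,c_s(k)+c_s(b)-c_s(\gamma))$ of $K$, so it is not a vertex. Conversely, if it is the midpoint of two distinct points of $K$, averaging their mixtures gives a mixture with mean $b$ and cost at most $c_s(b)$. That mixture is not $\delta_b$, since otherwise both points would lie on the upward ray from $(b,c_s(b))$ and so coincide with its endpoint.

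### 2.1 Structure of the Linear Program

Fix any sets $\mathcal A_s$ with $\mathcal B_s\subseteq\mathcal A_s\subseteq\mathcal L_s$. The two extreme choices give the reduced and the full programs of [1]. After orienting each pair in $\mathcal N$, the linear program (LP) is

$$\min\ \sum_s c_s(\xi_s)+\sum_{\{p,q\}\in\mathcal N}\lambda_{pq}\sum_{i=1}^n\big(u^+_{pq,i}+u^-_{pq,i}\big) \tag{4}$$

subject to

$$\xi_s\text{ is a mixture supported in }\mathcal A_s,\qquad \mu(\xi_s)=f_s,\qquad f_p-f_q=u^+_{pq}-u^-_{pq},\qquad u^\pm_{pq}\ge0.$$

Its optimal value is denoted by $E_{LP}$.

An *exchange* for a mixture $\alpha$ is a real vector $d$ indexed by $\mathcal L_s$ such that $\sum_jd_j=0$, $\sum_jd_j\,j=0$, and $d$ is negative only on the support of $\alpha$.

**Lemma 1.** *If $d$ is an exchange for $\alpha$ and $\varepsilon>0$ is small, then $\alpha+\varepsilon d$ is a mixture with the same mean as $\alpha$, and its support contains that of $\alpha$. In particular, an exchange for $\xi_s$ that vanishes outside $\mathcal A_s$ keeps a solution of LP feasible, with all other variables unchanged.*

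**Proof.** Positive weights stay positive for small $\varepsilon$, and zero weights do not decrease. The two equations preserve the total weight and the mean, which are the only other quantities through which $\xi_s$ enters the constraints. □

The first exchange splits a label.

**Property 1 (Basis labels suffice).** *For every mixture $\alpha$ at $s$, some mixture supported in $\mathcal B_s$ has the same mean and no greater cost.*

**Proof.** The mixtures with mean $\mu(\alpha)$ and cost at most $c_s(\alpha)$ form a nonempty compact set. Choose $\beta$ in this set to maximize $\sum_k\beta_k|k|^2$, where $|\cdot|$ is the Euclidean norm. Suppose that its support contains a label $j\notin\mathcal B_s$. By (3), some $\gamma\ne\delta_j$ has mean $j$ and cost at most $c_s(j)$. The exchange $d=\gamma-\delta_j$ keeps $\beta$ in the set and increases the maximized quantity by

$$\varepsilon\Big(\sum_k\gamma_k|k|^2-|j|^2\Big)=\varepsilon\sum_k\gamma_k|k-j|^2>0,$$

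a contradiction. □

**Property 2 (LP solves the convexified problem).** *Let $\breve E(f)=\sum_s\breve c_s(f_s)+R(f)$ on $\prod_s\operatorname{conv}\mathcal L_s$. For every choice of the sets $\mathcal A_s$ above, the vectors $f$ in optimal solutions of LP are exactly the minimizers of $\breve E$, and every optimal solution satisfies*

$$E_{LP}=\min\breve E=\sum_sc_s(\xi_s)+R(f)\le E_{opt}. \tag{5}$$

**Proof.** Fix $f$. The remaining variables then decouple. Each pair $u^+_{pq,i},u^-_{pq,i}$ has least sum $|f_{p,i}-f_{q,i}|$. Each $\xi_s$ has least cost $\breve c_s(f_s)$, by (2) and Property 1. Thus, the least value of (4) for this $f$ is $\breve E(f)$, and it is attained. An optimum exists because $\sum_sc_s(\xi_s)+R\big((\mu(\xi_s))_s\big)$ is continuous on a product of simplices. Finally, $\breve c_s\le c_s$ on $\mathcal L_s$ gives the inequality in (5). □

The *continuous extension* in [1] replaces $c_s$ by a piecewise-linear interpolant $\tilde c_s$. Thus, $\tilde c_s=c_s$ on $\mathcal L_s$, and each value $\tilde c_s(x)$ is the cost of some mixture with mean $x$.

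**Corollary 1 (Convex costs).** *If every $\tilde c_s$ is convex, LP solves the continuous extension exactly.*

**Proof.** By (2), $\breve c_s\le\tilde c_s$. Convexity gives $\tilde c_s(\mu(\alpha))\le c_s(\alpha)$ for every $\alpha$, so $\tilde c_s\le\breve c_s$. Property 2 now applies. □

The second exchange reverses the first and merges weight into a vertex.

**Property 3 (Adjacency).** *In every optimal solution of LP, the convex hull of the support of $\xi_s$ contains no basis label outside that support.*

**Proof.** Such a label $b$ would be the mean of a mixture $\gamma\ne\delta_b$ on the support of $\xi_s$. By (3), $c_s(\gamma)>c_s(b)$, so the exchange $d=\delta_b-\gamma$ would lower the objective. □

A feasible solution is *basic* if no other feasible solution has the same set of nonzero variables. Equivalently, the constraint columns of those variables are linearly independent, as they are in any solution returned by the simplex method. The third exchange shifts weight inside the support.

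**Property 4 (Sparsity).** *In a basic solution of LP, each $\xi_s$ has at most $n+1$ nonzero weights, hence at most three in the plane.*

**Proof.** Otherwise, the $n+1$ equations $\sum_jd_j=0$ and $\sum_jd_j\,j=0$ have a nonzero solution $d$ on the support of $\xi_s$. This exchange gives a second feasible solution with the same nonzero variables. □

### 2.2 Bounds for Rounded Solutions

In this subsection, *all costs are nonnegative*. This assumption is implicit in [1] and cannot be dropped: subtracting a constant from the costs of one site leaves the solutions unchanged but lowers the bounds below faster than the energy.

Fix an optimal solution of LP with weights $\xi$ and means $f$. For a labeling $g$, define the displacement term

$$D(g)=\sum_{\{p,q\}\in\mathcal N}\lambda_{pq}\big(\|g_p-f_p\|+\|g_q-f_q\|\big).$$

**Proposition 1 (Largest-weight rounding).** *Suppose that the optimal solution is basic, and let $\hat f_s$ be a label of largest weight in $\xi_s$. Then*

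$$E(\hat f)\le(n+1)E_{LP}+D(\hat f).$$

*For $n=2$, this is at most $3E_{opt}+D(\hat f)$.*

**Proof.** By Property 4, $\hat f_s$ has weight at least $1/(n+1)$, so $c_s(\hat f_s)\le(n+1)c_s(\xi_s)$. The triangle inequality gives $R(\hat f)\le R(f)+D(\hat f)$. Add these inequalities and use (5). □

*Consistent rounding* gives each site its best label while its neighbors are held at their LP positions:

$$r_s\in\arg\min_{j\in\mathcal L_s}\Big(c_s(j)+\sum_{q:\{s,q\}\in\mathcal N}\lambda_{sq}\|j-f_q\|\Big).$$

**Proposition 2 (Consistent rounding).** *Let $m$ be any labeling with $E(m)=E_{opt}$. For every optimal solution of LP, basic or not, and in every dimension,*

$$E(r)\le 2E_{opt}+E_{LP}+D(m)\le3E_{opt}+D(m).$$

**Proof.** Put $X(g)=\sum_{\{p,q\}\in\mathcal N}\lambda_{pq}(\|g_p-f_q\|+\|g_q-f_p\|)$. By construction, $r$ minimizes $C+X$ over all labelings. The triangle inequality along $r_p,f_q,f_p,r_q$ gives $R(r)\le X(r)+R(f)$. Along $m_p,m_q,f_q$ and along $m_q,m_p,f_p$, it gives $X(m)\le2R(m)+D(m)$. Hence

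$$E(r)\le C(r)+X(r)+R(f)\le C(m)+X(m)+R(f)\le C(m)+2R(m)+R(f)+D(m).$$

Since the costs are nonnegative, $C(m)+2R(m)\le2E_{opt}$ and, by (5), $R(f)\le E_{LP}\le E_{opt}$. □

When ties may be broken arbitrarily, neither factor 3 can be lowered with the displacement term kept as it is.

**Example 1 (Largest weight).** Site $p$ has labels $(2,0),(-1,1),(-1,-1)$ with costs $3,0,0$. Site $q$ has the negatives of these labels with the same costs. Site $o$ has the single label $(0,0)$ with cost $0$. Set $\lambda_{pq}=1$ and $\lambda_{op}=\lambda_{oq}=\eta>0$. Then

$$\breve E(f)=2+f_{p,1}-f_{q,1}+\|f_p-f_q\|+\eta(\|f_p\|+\|f_q\|).$$

The unique optimum is $f=0$. It is basic, with weights $1/3$ at $p$ and $q$. Rounding to $(2,0)$ and $(-2,0)$ gives $E(\hat f)-D(\hat f)=6$. The labels $(-1,1)$ and $(1,1)$ show that $E_{opt}\le2+4\eta$, which tends to $2$ as $\eta\to0$.

**Example 2 (Consistent rounding).** Two sites have labels $\{0,1\}$ on a line, with $c_p(j)=j$, $c_q(j)=1-j$, and $\lambda_{pq}=1$. Then $\breve E(f)=1+f_p-f_q+|f_p-f_q|\ge1$, so $f=m=(0,1)$ is optimal, with $E_{opt}=1$ and $D(m)=0$. Both labels tie at each site, and the permitted choice $r=(1,0)$ has energy $3$.

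### 2.3 Trust Regions and Other Regularizers

Each stage of successive convexification restricts $\mathcal L_s$ to a trust region that contains at least one label. All the results apply to each stage, with $E_{opt}$ now the optimum of the restricted problem.

An exchange never moves $f$. Consequently, Properties 1–3 and Corollary 1 hold for any continuous regularizer $R(f)$, with $R(f)$ taking the place of the auxiliary variables in (4).

## 3 Comparison with Earlier Proofs

Table 1 matches each statement of [1] to its proof above.

**TABLE 1. Correspondence of Statements and Arguments**

| Statement in [1] | Argument in [1] | Argument here |
|---|---|---|
| Properties 1, 2 | Two-sided comparison with an auxiliary LP at each site, given for Property 1 and indicated for Property 2 | Minimize with $f$ fixed (Property 2, Corollary 1) |
| Property 3 | Takes as known that the vertices generate the hull | Split a label (Property 1, then Property 2) |
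| Property 4 | KKT conditions, assuming strict convexity | Merge weight, with no such assumption (Property 3) |
| Property 5 | Rank of a simplex basis | Shift weight (Property 4) |
| Proposition 1 | Sparsity and the triangle inequality | The same (Proposition 1) |
| Proposition 2 | Not given | Triangle inequalities (Proposition 2) |

The simplification lies in the structural part. Compared with [1] and with the route through convex envelopes [8], [9], it removes the representation theorem and the multipliers or supporting planes. Vertex reduction and adjacency become the same exchange run in opposite directions. Vertex reduction can also be proved by deleting redundant labels one at a time, but that requires an induction and a check that deletion preserves the vertex set. The second moment avoids both.

The other steps were already short, and we claim no novelty for them. Minimizing with $f$ fixed is standard, and our Property 4 and Proposition 1 are essentially the arguments of [1]. We have not consulted the conference versions [4], [5], which may contain a similar proof of Proposition 2.

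## 4 Conclusion

For finite label sets and $L_1$ regularization, the reduction to basis labels, the adjacency of optimal solutions, and the sparsity of basic solutions all follow from exchanging weight at one site while its mean stays fixed. With nonnegative costs, the triangle inequality then gives both rounding bounds of Jiang, Drew, and Li. Beyond elementary linear algebra, the proof uses only the fact that a continuous function attains its extrema on a compact set.
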